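\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill $\square$ \vspace{5pt}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Core}{\mathcal{C}^{*}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Paths to the strong and super cores, and absorbing sets, in many-to-one matching markets with indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask where weak and super weak blocking lead a many-to-one market with responsive preferences and indifferences. At each step a blocking pair forms and each member may give up one partner; a firm may do so even if it has a vacancy. For both kinds of blocking we show that (i) if the corresponding core is non-empty, it can be reached from every individually rational matching in a linear number of steps; (ii) whether or not it is empty, all absorbing sets have the same moving part, and the welfare levels they guarantee to the workers form a distributive lattice; and (iii) in one-to-one markets, the agents who stay matched in the long run can be found in polynomial time. If instead a firm dismisses only a worst worker, and only when its quota requires it, then a non-empty core may be out of reach, and deciding whether it can be reached from every individually rational matching is PSPACE-complete.
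\end{abstract}

\section{Introduction}

A core describes the outcomes at which recontracting stops. It does not say whether recontracting ever gets there, nor what happens when there is no such outcome. Both questions matter in matching markets with indifferences. For many-to-one markets with responsive preferences, \cite{BJNO} show that the ``strong core'' is the set of strongly stable matchings and that the ``super core'' is the set of super stable matchings; \cite{Kamiyama} extends these identities to matroid constraints. Pairs therefore suffice to recognize the two cores. But a single firm indifferent between two applicants for one job can make both cores empty, and then they predict nothing about the rest of the market, however large it is.

In this paper we follow the dominations that define these cores and ask where they lead. In a ``step'', a weakly (or super weakly) blocking pair forms, and each of its members may give up one partner who is no better than the new one. An ``absorbing set'' is a minimal non-empty set of matchings that steps cannot leave. A pair is ``permanent'' in an absorbing set if it belongs to all of its matchings. What remains of these matchings after deleting the permanent pairs is the ``moving part'' of the set.

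Our results hold for both cores. If the core is non-empty, it can be reached from any individually rational matching with at most four steps per worker. Our main theorem covers the empty core as well: \emph{all absorbing sets have the same moving part}. The initial matching can affect who is permanently matched to whom, but it has no effect on long-run turnover, unemployment or vacancies. Moreover, the welfare levels that absorbing sets guarantee to the workers form a distributive lattice. In one-to-one markets, we compute in polynomial time the agents who are always matched in the long run and the permanent pairs of a worker-optimal absorbing set.

A step allows a firm to replace a worker while another of its positions is vacant. This freedom is needed. Call a step a ``best response'' if the firm dismisses only when it is full, and then dismisses a worst worker. With two firms, three workers and a single tie, best responses can be trapped away from a non-empty super core. In general, deciding whether a market is free of such traps is PSPACE-complete.

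\cite{RVV} show that blocking pairs lead to a stable matching in every marriage market. \cite{KU} extend this, with best responses and strict preferences, to a class of many-to-many markets that includes responsive many-to-one markets. Our traps are therefore caused by the indifferences. \cite{Chung} allows indifferences, but his convergence theorem concerns ordinary stability. The closest results to ours are for roommate problems with strict preferences. There, \cite{DMX} prove that a stable matching can be reached whenever one exists \citep[see also][]{BN}, \cite{ILM} show that all absorbing sets share a common structure, and \cite{BIM} compute a largest set of pairs that never break up. We borrow from \cite{DMX} the idea of moving towards a reference matching, and we let the reference matching move too. Absorbing sets of coalition formation games with strict preferences are studied by \cite{BIN}. The notions of strong and super stability are due to \cite{Irving}, and their lattice structures in the one-to-one model to \cite{Manlove} and \cite{Spieker}. Unlike ours, those lattice theorems need the core to be non-empty. Finally, \cite{MS} obtain PSPACE-completeness results for sink equilibria of games, including two-sided markets in which preferences need not be responsive. To our knowledge, the long-run behavior of weak and super weak blocking in these markets has not been studied before.

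Section \ref{prelim} sets out the model and the dynamics. Section \ref{results} contains the theorems and their proofs, and Section \ref{conclusions} closes with some open questions.

\section{Preliminaries}\label{prelim}

A \emph{market} has a finite set $F$ of \emph{firms} and a finite set $W$ of \emph{workers}. Each firm $f$ has a \emph{quota} $q_f\geq1$, and $q_w=1$ for each worker $w$. The market is \emph{one-to-one} if all quotas equal one. Each agent has a weak order over the agents of the other side and the option $\emptyset$ of having no partner, and no agent is tied with $\emptyset$. Preferences of firms over sets within their quotas are \emph{responsive}: adding a worker, or exchanging one worker for another, changes the firm's welfare as its order over individuals indicates.

Let $E$ be the set of mutually acceptable firm--worker pairs. We write a pair as $ab$, with its members in either order, and we say that it \emph{meets} a set of agents if one of its members is in the set. For $ab\in E$, the \emph{rank} $r_a(b)\in\{1,\dots,|F\cup W|\}$ represents the preference of $a$, higher ranks being better. We set $r_a(\emptyset)=0$.

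From now on, a \emph{matching} is an individually rational one, that is, a set $\mu\subseteq E$ in which the set $\mu(a)$ of partners of each agent $a$ has at most $q_a$ elements. Agent $a$ is \emph{full} in $\mu$ if $|\mu(a)|=q_a$. The \emph{level} of $a$ in $\mu$ is
\[
u_a(\mu)=\begin{cases}\min_{b\in\mu(a)}r_a(b)&\text{if $a$ is full in $\mu$,}\\ 0&\text{otherwise.}\end{cases}
\]

\subsection{Blocking, strong core and super core}

A matching is in the \emph{strong core} if no coalition can rematch within itself so that all its members are at least as well off and one of them is better off. It is in the \emph{super core} if no coalition can rematch within itself so that all its members are at least as well off and one of them has different partners. We treat the two notions together, as the \emph{strong case} and the \emph{super case}, and write $\Core$ for the corresponding core. Every statement applies to both cases unless we say otherwise.

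\begin{definition}
A pair $ab\in E$ \textbf{beats} the numbers $(k,\ell)$ if $r_a(b)\geq k$ and $r_b(a)\geq\ell$, where in the strong case at least one inequality must be strict. It \textbf{blocks} a matching $\mu$ if $ab\notin\mu$ and $ab$ beats $(u_a(\mu),u_b(\mu))$.
\end{definition}

Thus ``blocks'' stands for ``weakly blocks'' in the strong case and for ``super weakly blocks'' in the super case. A pair that beats two numbers still beats them if they are lowered. By Theorems 2 and 3 in \cite{BJNO}, \emph{$\Core$ is the set of matchings with no blocking pair}.

\subsection{Steps and absorbing sets}

\begin{definition}
Let $\mu$ be a matching and $ab\in E\setminus\mu$. Let $a'$ be a partner of $a$, where $a'=\emptyset$ is also allowed if $a$ is not full, and choose $b'$ for $b$ in the same way. If $ab$ beats $(r_a(a'),r_b(b'))$, the passage from $\mu$ to
\[
(\mu\setminus\{aa',bb'\})\cup\{ab\}
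\]
is a \textbf{step} that \textbf{satisfies} $ab$. The step is a \textbf{best response} if each of $a$ and $b$ gives up nobody when not full, and a lowest-ranked partner when full.
\end{definition}

Only blocking pairs can be satisfied, and each of them can be satisfied by a best response. By responsiveness, a step is a weak (in the super case, super weak) domination via the hiring firm and its new set of workers. In a one-to-one market every step is a best response.

\begin{definition}
A non-empty set $\A$ of matchings is \textbf{absorbing} if no step leaves it and each of its matchings can be reached from each other one by steps. Its set of \textbf{permanent pairs} and its \textbf{moving part} are
\[
K(\A)=\bigcap_{\mu\in\A}\mu\qquad\text{and}\qquad \mathcal{V}(\A)=\{\mu\setminus K(\A):\mu\in\A\}.
\]
The \textbf{guarantee} of agent $a$ is $t_a(\A)=\min_{\mu\in\A}u_a(\mu)$, and $a$ is \textbf{secure} in $\A$ if $t_a(\A)>0$.
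\end{definition}

By finiteness, every non-empty set of matchings that no step leaves contains an absorbing set. The absorbing sets with one element are the sets $\{\mu\}$ with $\mu\in\Core$.

\begin{example}\label{ex1}
\upshape Consider the following one-to-one market, where lists contain acceptable partners from best to worst and brackets enclose ties:
\[
\begin{array}{lllll}
f_1:\ [w_1,w_2] &\qquad& w_1:\ f_1,f_2 &\qquad& w_3:\ f_3,f_2\\
f_2:\ w_3,w_4,w_1 && w_2:\ f_1 && w_4:\ f_2,f_3\\
f_3:\ w_4,w_3
\end{array}
\]
Both cores are empty, because $w_1$ and $w_2$ displace each other at $f_1$ forever. There are two absorbing sets. Their permanent pairs are $\{f_2w_3,f_3w_4\}$ and $\{f_2w_4,f_3w_3\}$, and both have the moving part $\{\{f_1w_1\},\{f_1w_2\}\}$.

The turnover at $f_1$ can matter elsewhere. If the list of $f_2$ is changed to $w_3,w_1,w_4$, then $w_1$ can displace $w_4$ while she is out of $f_1$, and only the first absorbing set remains. \hfill$\Diamond$
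\end{example}

\section{Results}\label{results}

We begin by comparing two matchings $\mu$ and $\nu$. Their \emph{distance} is the size of the symmetric difference $\mu\sd\nu$. Let $D$ be the set of agents $a$ with $\mu(a)\neq\nu(a)$, and let $s_a\in\{-1,0,1\}$ be the sign of $u_a(\nu)-u_a(\mu)$. The first lemma is a version of the classical opposition of interests between stable matchings \citep[see][]{RS,Manlove}. It does not require either matching to be stable.

\begin{lemma}\label{opposition}
Assume that no pair of $\mu\setminus\nu$ blocks $\nu$ and no pair of $\nu\setminus\mu$ blocks $\mu$. Then:
\begin{enumerate}[(i)]
\item $s_a+s_b=0$ for each $ab\in\mu\sd\nu$;
\item if $ab\in\mu\sd\nu$ and $s_a=0$, then $r_a(b)=u_a(\mu)=u_a(\nu)$;
\item each agent of $D$ is full in both matchings.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $ab\in\mu\setminus\nu$. Then $r_a(b)\geq u_a(\mu)$ and $r_b(a)\geq u_b(\mu)$. As $ab$ does not block $\nu$, there are two possibilities. In the first, one member, say $a$, has $r_a(b)<u_a(\nu)$, and so $s_a=1$. In the second, $r_a(b)=u_a(\nu)$ and $r_b(a)=u_b(\nu)$, and so $s_a,s_b\geq0$. Either way, $s_a+s_b\geq0$. Symmetrically, $s_a+s_b\leq 0$ for $ab\in\nu\setminus\mu$. Hence
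\[
0\leq\sum_{ab\in\mu\setminus\nu}(s_a+s_b)-\sum_{ab\in\nu\setminus\mu}(s_a+s_b)=\sum_{a\in F\cup W}s_a\bigl(|\mu(a)|-|\nu(a)|\bigr).
\]
No term of the last sum is positive, because $a$ is full in $\nu$ if $s_a=1$ and full in $\mu$ if $s_a=-1$. So every term of the three sums is zero. This gives (i), and also (iii) for agents with $s_a\neq0$. If $ab\in\mu\sd\nu$ and $s_a=0$, then $s_b=0$ and the second possibility holds. This gives (ii), and since ranks are positive it gives the rest of (iii).
\end{proof}

The next lemma says that any instability among the agents on whom two matchings disagree can be used to bring the matchings closer.

\begin{lemma}\label{closer}
Assume that a pair meeting $D$ blocks $\mu$ or $\nu$. Then the distance can be reduced by at most three steps, each applied to one of the two matchings. If $\nu\in\Core$, at most two steps suffice, both applied to $\mu$.
\end{lemma}
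\begin{proof}
We distinguish two cases.

\medskip\noindent\textbf{1. A pair of one matching blocks the other.} Say $fw\in\nu\setminus\mu$ blocks $\mu$. Form a residual market by deleting the pairs of $\mu\cap\nu$, lowering quotas accordingly, and removing the agents whose quota becomes zero. In it, $\mu\setminus\nu$ and $\nu\setminus\mu$ are matchings. If a pair of one of them blocks the other there, satisfy it. This is also a step in the original market. It creates a common pair and dissolves none, so the distance falls.

Otherwise, Lemma \ref{opposition} (iii) in the residual market shows that $w$ has a pair in $\mu\setminus\nu$. Satisfy $fw$ in $\mu$. This adds a pair of $\nu$, removes a pair of $\mu\setminus\nu$, and removes at most one other pair. Again the distance falls.

\medskip\noindent\textbf{2. No pair of one matching blocks the other.} Now Lemma \ref{opposition} applies. We first describe a \emph{repair} available at any agent $a$ with $s_a=1$. Let $y$ be a lowest-ranked partner of $a$ in $\mu$. Since $u_a(\mu)<u_a(\nu)$, we have $ay\notin\nu$, and so $s_y=-1$. As $y$ is full in both matchings, there is $xy\in\nu\setminus\mu$, and then $s_x=1$ and $x\neq a$. Let $z$ be a lowest-ranked partner of $x$ in $\mu$. Then
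\[
r_x(z)=u_x(\mu)<u_x(\nu)\leq r_x(y),
\]
and $xz\notin\nu$. So if $ay$ is dissolved, leaving $y$ not full, while $xz$ is kept, then a step replaces $xz$ by $xy$ and lowers the distance by two.

By symmetry, let $ab$ meet $D$ and block $\mu$. By the hypothesis of this case, $ab\notin\nu$.

\medskip\noindent\textbf{2.1. The pair $\boldsymbol{ab}$ does not block $\boldsymbol{\nu}$.} Then one member, say $a$, has $s_a=1$. Take $y,x,z$ as above, and satisfy $ab$ in $\mu$ by a best response in which $a$ gives up $y$. Adding $ab$ and removing $ay$ leaves the distance unchanged. If $b$ dissolves the pair $xz$, the distance has fallen by one. If not, it has risen by at most one, and the repair lowers it by two.

\medskip\noindent\textbf{2.2. The pair $\boldsymbol{ab}$ blocks both matchings.} Satisfy it in both by best responses, and count the effect on the distance of what each member gives up.
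\begin{itemize}
\item A member outside $D$ can make the same choice in both matchings. The effect is $0$.
\item A member in $D$ who is a worker or has sign $0$ can dissolve a pair of $\mu\sd\nu$ in each matching, by Lemma \ref{opposition} (ii) and (iii). The effect is $-2$.
\item A firm with non-zero sign dissolves a pair of $\mu\sd\nu$ in the matching where its level is lower. The effect is at most $0$.
\end{itemize}
So the distance falls, except possibly when the worker, say $b$, is outside $D$ and the firm $a$ has $s_a\neq0$. In that event the distance does not rise, and by symmetry we may assume that $s_a=1$ and that $a$ gives up $y$ in $\mu$. The pairs $xy$ and $xz$ contain neither $a$ nor $b$, so the two steps do not affect them, and the repair lowers the distance.

\medskip If $\nu\in\Core$, no step can be applied to $\nu$ and Case 2.2 does not occur. This proves the last assertion.
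\end{proof}

A first consequence is that a non-empty strong or super core is always within reach.

\begin{theorem}\label{paths}
If $\Core\neq\emptyset$, then from every matching there is a sequence of at most $4|W|$ steps that ends in $\Core$.
\end{theorem}
\begin{proof}
Fix $\nu\in\Core$ and let $\mu\notin\Core$. A pair that blocks $\mu$ meets $D$, since otherwise it would block $\nu$. By Lemma \ref{closer}, at most two steps bring $\mu$ closer to $\nu$. Repeat until a matching in $\Core$ appears. The initial distance is at most $2|W|$.
\end{proof}

In particular, if $\Core\neq\emptyset$ and each available step is taken with a fixed positive probability, the market reaches $\Core$ with probability one. Our main theorem drops the assumption that $\Core$ is non-empty.

\begin{theorem}\label{structure}
Any two absorbing sets $\A$ and $\B$ satisfy $\mathcal{V}(\A)=\mathcal{V}(\B)$. Replacing $K(\A)$ by $K(\B)$ is a bijection from $\A$ to $\B$ that preserves steps. An agent whose permanent partners differ between $\A$ and $\B$ is full in both $K(\A)$ and $K(\B)$.
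\end{theorem}
\begin{proof}
Choose $(\mu,\nu)\in\A\times\B$ at minimum distance and let $\Delta=\mu\sd\nu$. Steps do not leave $\A$ or $\B$. So, by Lemma \ref{closer},
\begin{equation}\label{quiet}
\text{no pair meeting $D$ blocks $\mu$ or $\nu$.}
\end{equation}
In particular Lemma \ref{opposition} applies, and the agents of $D$ are full in both matchings.

By \eqref{quiet}, a step from $\mu$ satisfies a pair whose members have the same partners in $\nu$. The same step is therefore available from $\nu$, and conversely. Taking it in both matchings gives $(\mu',\nu')\in\A\times\B$ with $\mu'\sd\nu'=\Delta$. This pair is again at minimum distance, so the argument can be repeated. Since all of $\A$ is reachable from $\mu$ and all of $\B$ from $\nu$, the map $\mu'\mapsto\mu'\sd\Delta$ is a bijection from $\A$ to $\B$ that preserves steps.

Along these steps an agent of $D$ never gains a partner and always remains full, so her partners never change. Hence she is full in $K(\A)$ and in $K(\B)$. The pairs of $\mu\setminus\nu$ are permanent in $\A$ and never occur in $\B$, and symmetrically for $\nu\setminus\mu$. A pair outside $\Delta$ is permanent in $\A$ if and only if it is permanent in $\B$. Thus $\Delta=K(\A)\sd K(\B)$, and all the assertions follow.
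\end{proof}

\begin{remark}
Theorem \ref{structure} contains a rural hospitals theorem that does not need a non-empty core. The secure agents are the same in all absorbing sets, and an agent who is not secure runs through the same sets of partners in all of them. If steps are drawn uniformly at random, the long-run frequency of each element of the moving part does not depend on the initial matching.
\end{remark}

Ordinary blocking has no such property. If $f_3$, $w_3$ and $w_4$ are deleted from Example \ref{ex1}, both $\{f_1w_1\}$ and $\{f_1w_2,f_2w_1\}$ are stable in the ordinary sense.

The lattice structure also survives when the core is empty.

\begin{theorem}\label{lattice}
The set of vectors $(t_w(\A))_{w\in W}$, with $\A$ absorbing, is closed under componentwise maximum and minimum. Hence it is a distributive lattice.
\end{theorem}
\begin{proof}
Given $\A$ and $\B$, take $\Delta$ and $D$ as in the previous proof. Let $\mu\in\A$ be arbitrary and $\nu=\mu\sd\Delta$. Then \eqref{quiet} holds, and the signs $s_a$ do not depend on $\mu$. Let $\Delta^+$ consist of the pairs of $\Delta$ whose worker has sign $1$. By Lemma \ref{opposition} (i), no agent belongs both to a pair of $\Delta^+$ and to a pair of $\Delta\setminus\Delta^+$. So $\lambda=\mu\sd\Delta^+$ gives each agent either her partners in $\mu$ or her partners in $\nu$. It is thus a matching, and $u_w(\lambda)=\max\{u_w(\mu),u_w(\nu)\}$ for each worker $w$.

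Suppose that $fw$ meets $D$ and blocks $\lambda$. Choose $\kappa\in\{\mu,\nu\}$ with $\kappa(f)=\lambda(f)$. Then $fw\notin\kappa$ and $u_w(\kappa)\leq u_w(\lambda)$, so $fw$ blocks $\kappa$, contrary to \eqref{quiet}. Hence the steps available from $\lambda$ are exactly those available from $\mu$, and $\{\mu\sd\Delta^+:\mu\in\A\}$ is absorbing. Workers in $D$ have constant levels in it, and the other workers have the same guarantee in it as in $\A$ and $\B$. So it guarantees $\max\{t_w(\A),t_w(\B)\}$ to each $w$.

For the minimum, switch instead the pairs of $\Delta$ whose firm has sign $1$, and exchange the roles of $f$ and $w$. Each worker then gets the lower of her two levels.
\end{proof}

We call an absorbing set \emph{worker-optimal} if its vector is the largest element of this lattice.

An absorbing set may contain exponentially many matchings, so it is not clear that its permanent pairs or its secure agents can be found efficiently. We now show that they can in one-to-one markets. Given a vector $h=(h_a)_{a\in F\cup W}$ of non-negative integers, call $ab\in E$ \emph{safe for $a$ at $h$} if
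\[
r_a(b)=h_a\quad\text{and no pair $bc$ with $c\neq a$ beats }(r_b(a),h_c).
\]
The next lemma says that a secure agent cannot owe her security to timing, that is, to a rival who is available only when her partner is elsewhere.

\begin{lemma}\label{safe}
Let $\A$ be an absorbing set of a one-to-one market, and let $t=t(\A)$. If $a$ is secure and $ab$ belongs to some matching of $\A$, then $ab$ is safe for $a$ at $t$.
\end{lemma}
\begin{proof}
A step lowers an agent's level only by leaving her unmatched. So the level of a secure agent never falls in $\A$, and it is therefore constant. In particular $r_a(b)=t_a$.

Suppose that $bc$, with $c\neq a$, beats $(r_b(a),t_c)$. If $c$ is secure or $ab$ is permanent, some matching of $\A$ contains $ab$ and gives $c$ level $t_c$. Satisfying $bc$ then leaves $a$ unmatched, which is impossible. So $c$ is unmatched somewhere in $\A$, and $ab$ is not permanent. The pair $ab$ can be dissolved only by $a$, so $b$ too is unmatched somewhere in $\A$.

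A \emph{trail} in $\mu\in\A$ is a sequence of distinct agents $b_0,a_1,b_1,\dots,a_k,b_k$, with $k\geq0$ and $b_0=b$, that has the following properties. Writing $\rho_0=r_b(a)$ and $\rho_i=r_{b_i}(a_i)$ for $i\geq1$, we require $u_{b_k}(\mu)<\rho_k$ and, for $1\leq i\leq k$,
\[
a_ib_{i-1}\in\mu,\qquad a_ib_i\in E,\qquad r_{b_{i-1}}(a_i)=\rho_{i-1},\qquad r_{a_i}(b_i)=r_{a_i}(b_{i-1}).
\]
Agent $a$ may be one of the $a_i$.

\medskip\noindent\textbf{Claim.} \emph{Given a trail in $\mu$, no pair $b_ix$ other than $ba$, with $x\notin\{a_1,\dots,a_i\}$, beats $(\rho_i,u_x(\mu))$.}

Suppose that one does. Satisfy $b_ka_k,\dots,b_1a_1$ in this order. Each of these pairs blocks when its turn comes, because $b_j$ gains strictly and $a_j$ is indifferent. Afterwards $b$ has level below $\rho_0$, and no level on the side of $a$ has risen.

If $i=0$, satisfy $ba$ and then $bx$. This leaves $a$ unmatched, a contradiction. If $i\geq1$, satisfy $b_ix$, which leaves $a_i$ unmatched. For $j=i,\dots,2$, satisfy $a_jb_{j-1}$; here $a_j$ gains strictly, $b_{j-1}$ is indifferent, and $a_{j-1}$ is left unmatched. Now $a_1$ and $b$ are unmatched, so $a_1\neq a$. Satisfying $ba$ and then $ba_1$ leaves $a$ unmatched. The Claim is proved.

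\medskip Next we show that if $\mu$ has a trail, so does the result of any step from $\mu$. Let the step satisfy $xy$, with $x$ on the side of $a$. If neither $x$ nor $y$ is on the trail, the trail persists. Otherwise consider whichever of them comes first on it.

\medskip\noindent\textbf{1. It is $\boldsymbol{x=a_j}$.} Then $b_{j-1}$ becomes unmatched, and $b_0,\dots,b_{j-1}$ is a trail.

\medskip\noindent\textbf{2. It is $\boldsymbol{y=b_i}$ with $\boldsymbol{i<k}$.} Since $u_y(\mu)=\rho_i$, the Claim forces $xy=ab$. Both members of this pair are indifferent, so we are in the super case. But then $ba_1$ beats $(\rho_0,u_{a_1}(\mu))$, and $a_1\neq a$ because $ab\notin\mu$. This contradicts the Claim, so this case does not occur.

\medskip\noindent\textbf{3. It is $\boldsymbol{y=b_k}$.} If $r_y(x)<\rho_k$, the trail persists. Otherwise $r_y(x)\geq\rho_k$ and $r_x(y)\geq u_x(\mu)$. Both are equalities, directly if $xy=ab$ and by the Claim if not. So $x$ has a partner $y'$ in $\mu$, of the same rank as $y$. Neither $x$ nor $y'$ is on the trail, and appending $x,y'$ gives a trail after the step.

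\medskip The sequence consisting of $b$ alone is a trail wherever $b$ is unmatched. So every matching of $\A$ has a trail. In one where $c$ is unmatched, $bc$ beats $(\rho_0,0)$, contrary to the Claim.
\end{proof}

\begin{theorem}\label{algorithm}
For one-to-one markets, the set of secure agents and the permanent pairs of a worker-optimal absorbing set can be computed in polynomial time.
\end{theorem}
\begin{proof}
Start with $h_a=|F\cup W|$ for each agent $a$. The \emph{safe graph} of a side of the market consists of the pairs that are safe at $h$ for their member on that side. As long as possible, choose an agent $a$ with $h_a>0$ who satisfies one of the following conditions, and lower $h_a$ by one:\footnote{Condition (R2) adapts the critical sets of \cite{Irving}. Here it is applied to both sides at once, and the procedure goes on when an agent's list is exhausted.}
\begin{itemize}
\item[(R1)] some pair $ab$ beats $(h_a,h_b)$ and is not safe for $a$ at $h$;
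\item[(R2)] some maximum matching of the safe graph of $a$'s side leaves $a$ unmatched.
\end{itemize}
There are at most $|F\cup W|^2$ rounds, and each takes polynomial time.

\medskip\noindent\textbf{1. The vector $\boldsymbol{h}$ bounds all guarantees.} Let $\A$ be absorbing and $t=t(\A)$. Assume $t\leq h$, as is true initially, and let $t_a=h_a>0$. We show that $h_a$ is not lowered. A pair that is safe for $a$ at $t$ is safe for $a$ at $h$.

If $ab$ beats $(h_a,h_b)$, it belongs to or blocks any matching of $\A$ in which $b$ has level $t_b$. So it occurs in $\A$, and it is safe for $a$ by Lemma \ref{safe}. Thus (R1) fails.

For (R2), let $Y$ be the set of agents $x$ on $a$'s side with $t_x=h_x>0$, and let $\mu\in\A$. By Lemma \ref{safe}, the pairs of $\mu$ meeting $Y$ lie in the safe graph of this side. Let $xb\in\mu$ with $x\in Y$, and let $cb$ be another pair of that graph. The safety of both pairs at $h$ gives $r_b(c)=r_b(x)$. The safety of $xb$ at $t$ then gives $t_c\geq r_c(b)=h_c$, so $c\in Y$. Hence the partners of $Y$ in $\mu$ have no neighbors outside $Y$ in the graph. A matching of the graph that misses $a$ can therefore be enlarged by replacing its pairs meeting $Y$ with those of $\mu$. Thus (R2) fails.

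\medskip\noindent\textbf{2. The structure at termination.} From now on $h$ is the final vector, and safety refers to it. Let $M_W$ and $M_F$ be maximum matchings of the safe graphs of the workers and of the firms. By (R2), each covers all agents of its own side with $h_a>0$. Define
\[
O=\{a:h_a=0\},\qquad T=\{ab\in E:r_a(b)\geq h_a\text{ and }r_b(a)\geq h_b\}.
\]
By (R1),
\begin{equation}\label{tight}
ab\in T\text{ and }a\notin O\quad\text{imply}\quad r_a(b)=h_a.
\end{equation}

Let $wf\in M_W\setminus T$, so that $r_f(w)<h_f$. Then $M_F$ matches $f$ to a worker $w'$ of rank $h_f$. Since $wf$ is safe for $w$, we get $r_{w'}(f)<h_{w'}$, and so $fw'\in M_F\setminus T$. The symmetric statement also holds. Therefore the pairs of $M_W\setminus T$ and $M_F\setminus T$ form disjoint alternating cycles. Let $Z$ be the set of agents on these cycles. Each $a\in Z$ belongs to a pair $ba$ that is safe for $b$ and has $r_a(b)<h_a$. A pair $ac\in T$ would violate this safety, so no pair of $T$ meets $Z$.

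Let $A$ be the set of agents $a\notin O$ for whom there is $ao\in T$ with $o\in O$. Every such pair beats $(h_a,0)$, so by (R1) it is safe for $a$. Let $B$ be the set of agents outside $O\cup Z\cup A$. We claim that
\begin{equation}\label{notA}
\text{if $ab\in T$ is safe for $a$, then }b\notin A.
\end{equation}
Otherwise take $bo\in T$ with $o\in O$. Then $o\neq a$, and $r_b(o)=r_b(a)$ by \eqref{tight}. So $bo$ beats $(r_b(a),0)$, contrary to safety.

By \eqref{notA} and the definition of $A$, the matching $M_W$ sends $B\cap W$ into $B\cap F$, and $M_F$ sends $B\cap F$ into $B\cap W$. Both maps are injective, hence bijective. Using \eqref{notA} again, $M_W$ sends $A\cap W$ into $O$, and $M_F$ sends $A\cap F$ into $O$.

\medskip\noindent\textbf{3. An absorbing set that attains the workers' bounds.} Let $K$ consist of the pairs of $M_W$ within $B\cup Z$; they cover $B\cup Z$. Let $\mathcal{F}$ be the set of matchings that contain $K$ and match each agent of $A$ to an agent of $O$ through a pair of $T$. It is non-empty, since we may add to $M_W$ the pairs of $M_F$ meeting $A\cap F$. In any $\lambda\in\mathcal{F}$, each agent $a$ other than a firm of $Z$ has level at least $h_a$.

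Let $bc$ block $\lambda\in\mathcal{F}$. It contains no firm of $Z$, because that firm's pair in $K$ is safe for its worker. So $bc$ beats $(h_b,h_c)$. Hence it lies in $T$ and does not meet $Z$, and by (R1) it is safe for each of its members outside $O$.

Suppose $b\in B$. Then $c\notin O$, so by \eqref{tight} we have $r_b(c)=h_b$ and $r_c(b)=h_c$, and we are in the super case. The pair $ba\in K$ lies in $T$, so it beats $(r_b(c),h_a)$. This contradicts the safety of $cb$ for $c$. Thus $bc$ does not meet $B$, and by \eqref{notA} it has a member in $O$.

Finally, if $b\in O$, then $b$ has no partner $a\in A$ in $\lambda$, since $ab$ would be safe for $a$. The same holds for $c$. It follows that satisfying $bc$ gives a matching of $\mathcal{F}$.

Therefore $\mathcal{F}$ contains an absorbing set $\A$. By Part 1, its secure agents are exactly those outside $O$, and $t_w(\A)=h_w$ for each worker, so it is worker-optimal. Its pairs outside $K$ all meet $O$, so $K(\A)=K$.
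\end{proof}

We now return to many-to-one markets and allow only best responses. Blocking pairs, and hence the matchings at which the process stops, are the same as before. Yet Theorem \ref{paths} fails.

\begin{example}\label{trap}
\upshape There are two firms, with $q_g=1$ and $q_{g'}=2$, and three workers:
\[
\begin{array}{lllll}
g:\ z,[y,y'] &\qquad& y:\ g,g' &\qquad& z:\ g',g\\
g':\ y,y',z && y':\ g,g'
\end{array}
\]
The matching $\nu=\{gz,g'y,g'y'\}$ is in the super core, and hence in the strong core. Start from $\mu=\{gy,g'y',g'z\}$ and use best responses. While $z$ is at $g'$, firm $g$ always employs one of $y$ and $y'$, and that worker refuses to move to $g'$. So $g'$ never has both of them available and never dismisses $z$, who does not want to leave. Whichever of $y$ and $y'$ is not at $g$ blocks together with $g$. Thus neither core is ever reached.

With arbitrary steps, $y'$ replaces $y$ at $g$, firm $g'$ replaces $z$ by $y$, and then $z$ joins $g$ and $y'$ joins $g'$. This gives $\nu$. \hfill$\Diamond$
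\end{example}

Our last result shows that recognizing such markets is hard. A market is given by its quotas and its rankings of individual partners. Quotas are unrestricted, and ties may occur on both sides.

\begin{theorem}\label{hard}
It is PSPACE-complete to decide whether, from every matching, some sequence of best responses ends in $\Core$. This is so even for markets whose super core is non-empty.
\end{theorem}
\begin{proof}
One can run through all initial matchings and, for each, guess a path to $\Core$ one step at a time. So the problem is in PSPACE by the theorem of \cite{Savitch}.

For hardness, take a formula $Q_1x_1\cdots Q_nx_n\,\varphi$, where each $Q_i$ is $\exists$ or $\forall$ and $\varphi$ is a non-empty conjunction of non-empty clauses. Deciding whether it is true is PSPACE-complete \citep{SM}. We enlarge Example \ref{trap} so that escaping from the trap amounts to proving the formula. All steps below are best responses.

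\medskip\noindent\textbf{1. The market.} We use the following \emph{claims} about a truth assignment. A claim $\alpha$ has a \emph{depth} $d(\alpha)$, and its truth depends only on $x_1,\dots,x_{d(\alpha)}$.
\begin{itemize}
\item Each clause is a claim of depth $n$.
\item For $0\leq i\leq n$, the claim $\tau_i$ is $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\varphi$. It has depth $i$.
\item If $Q_i=\forall$, the claim $\tau_i^+$ is $\tau_i$ with $x_i$ replaced by ``true''. It has depth $i-1$.
\end{itemize}
The \emph{premises} of a clause are its literals, and those of $\tau_n$ are the clauses. If $Q_i=\exists$, the only premise of $\tau_{i-1}$ is $\tau_i$. If $Q_i=\forall$, the premises of $\tau_i^+$ are $\tau_i$ and $x_i$, and those of $\tau_{i-1}$ are $\tau_i^+$, $\tau_i$ and $\neg x_i$. A clause is true if one of its premises is, and any other claim is true if all its premises are.

Add to Example \ref{trap} one \emph{new} worker for each literal, and three new workers $v_\alpha,p_\alpha,c_\alpha$ for each claim $\alpha$. Let $I_\alpha$ be the set of all workers of the premises of $\alpha$, and let $J_i=\{c_\alpha:d(\alpha)\geq i\}$. The firms are as follows, each set being listed in an arbitrary strict order.
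\begin{center}
\begin{tabular}{lll}
\toprule
Firm & Acceptable workers & Quota\\
\midrule
$X_i$ & $J_i,\ [x_i,\neg x_i]$ & $|J_i|+1$\\
$V_\alpha$ & $I_\alpha,\ v_\alpha$ & $1$ for a clause, $|I_\alpha|$ otherwise\\
$G_\alpha$ & $y,\ v_\alpha,\ p_\alpha,\ c_\alpha$ & $2$\\
$L$ & $y$ and all new workers & their number\\
$g$ & $z,\ [y,y']$ & $1$\\
$g'$ & $y,\ y',\ v_{\tau_0},\ z$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Workers $y'$ and $z$ keep their lists. The other lists are
\[
\begin{array}{lll}
x_i,\neg x_i:\ X_i,\ast &\qquad v_\alpha:\ V_\alpha,G_\alpha,\ast &\qquad p_\alpha:\ G_\alpha,\ast\\[2pt]
c_\alpha:\ G_\alpha,[X_1,\dots,X_{d(\alpha)}],\ast &\qquad y:\ g,g',\ast
\end{array}
\]
where $\ast$ is one tie containing all remaining firms that accept the worker. The first choice of a new worker is her \emph{home}. She is \emph{free} if she is unmatched or works for a firm in her tie $\ast$. A new worker who is not free can become free only by being dismissed.

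Extend the matchings $\mu$ and $\nu$ of Example \ref{trap} by placing all new workers at home. Then $\nu$ is in the super core.

\medskip\noindent\textbf{2. If the formula is false, $\boldsymbol{\Core}$ cannot be reached from $\boldsymbol{\mu}$.} Along a sequence of best responses from $\mu$, define an assignment $\sigma$ by making true, for each $i$, the literal most recently dismissed by $X_i$. Until such a dismissal occurs, $x_i$ has an arbitrary fixed value. The lists and quotas give three facts.
\begin{enumerate}[(a)]
\item Firm $X_i$ dismisses only literals. Just after doing so, it employs the opposite literal and all of $J_i$. Hence every free literal is true under $\sigma$.
\item Firm $G_\alpha$ never dismisses $v_\alpha$. Just after dismissing $p_\alpha$ or $c_\alpha$, it employs $v_\alpha$ or $p_\alpha$.
\item Just after dismissing $v_\alpha$, firm $V_\alpha$ is filled with members of $I_\alpha$, all of whom were free before the step.
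\end{enumerate}
Call $\alpha$ \emph{certified} if $v_\alpha$, $p_\alpha$ and $c_\alpha$ are all free. We show by induction that every certified claim is true under $\sigma$. Initially no claim is certified. Let $\alpha$ be certified after a step. By (a), the step did not change the value of any $x_i$ with $i\leq d(\alpha)$, since $c_\alpha$ would now be at $X_i$. So we are done if $\alpha$ was certified before. If it was not, then by (a) and (b) the step was a dismissal of $v_\alpha$ by $V_\alpha$. By (c), (a) and the induction hypothesis, any such dismissal requires $\alpha$ to be true.

Since $\tau_0$ is false, the same reasoning shows that $v_{\tau_0}$ is never dismissed from her home. The argument of Example \ref{trap} then applies: $z$ stays at $g'$, and one of $gy$ and $gy'$ always blocks.

\medskip\noindent\textbf{3. If the formula is true, $\boldsymbol{\nu}$ can be reached from every matching.} In each step below at least one member of the pair gains strictly, so the steps are available in both cases.

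From any matching, the following \emph{reset} sends all new workers home. First $y$ joins $g'$, unless she is at $g$ or $g'$. Then each $p_\alpha$ goes home, possibly displacing $c_\alpha$. Then each literal employed at some $V_\alpha$ goes home, possibly displacing the opposite literal. Now no $V_\alpha$ is filled with members of $I_\alpha$, so each $v_\alpha$ can go home. Finally the workers $c_\alpha$, and after them the remaining literals, go home to vacant positions.

If $z$ is not at $g'$, she is at $g$ or can join it. A reset, after which $y'$ joins $g'$ if she is not there, then gives $\nu$. So we may assume that $z$ is at $g'$, and it suffices to have her dismissed.

Perform a reset. Let $y$ join $g$ if she is not there, let $y'$ displace her, and let $y$ join $L$. The matching is now \emph{tidy}: $y$ is at $L$, and each new worker is at home or at $L$. In a tidy matching any new worker can go home without displacing anybody. The next two operations lead from tidy matchings to tidy matchings.

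\smallskip\emph{Setting a literal $\ell$ of $x_i$.} Send home both literals of $x_i$ and the workers of all claims of depth at least $i$. For each such claim $\alpha$ in turn, $y$ joins $G_\alpha$ and displaces $c_\alpha$, who joins $X_i$. When the last of them arrives, let $X_i$ dismiss $\ell$. Then $\ell$ and $y$ join $L$, and the workers of $J_i$ go home. This frees $\ell$, and it affects neither the other variables nor the claims of depth below $i$.

\smallskip\emph{Certifying a claim $\alpha$,} when at least $q_{V_\alpha}$ members of $I_\alpha$ are at $L$. First \emph{release} $v_\alpha$: send her home, let $q_{V_\alpha}$ members of $I_\alpha$ move from $L$ to $V_\alpha$ and displace her, and let all of them and $v_\alpha$ join $L$. Next send $p_\alpha$ and $c_\alpha$ home, and let $y$ and $v_\alpha$ join $G_\alpha$ and displace them. Then $p_\alpha$, $c_\alpha$ and $y$ join $L$. Finally release $v_\alpha$ again. Now $\alpha$ is certified, and all other workers are where they were.

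\smallskip We claim that if one literal of each of $x_1,\dots,x_i$ has been freed and these literals make $\tau_i$ true, then $\tau_i$ can be certified while setting only variables $x_j$ with $j>i$. We use downward induction on $i$. For $i=n$, certify each clause and then $\tau_n$. Now consider $\tau_{i-1}$. If $Q_i=\exists$, set a literal of $x_i$ that makes $\tau_i$ true, and certify $\tau_i$ and then $\tau_{i-1}$. If $Q_i=\forall$, set $x_i$ and certify $\tau_i$ and $\tau_i^+$. Then set $\neg x_i$ and certify $\tau_i$ again. The claim $\tau_i^+$ has depth $i-1$, so it is still certified, and we can certify $\tau_{i-1}$.

Taking $i=0$, we reach a tidy matching with $v_{\tau_0}$ at $L$. Now $y$ and $v_{\tau_0}$ join $g'$, which dismisses $z$.

\medskip The market is built in polynomial time, so the proof is complete.
\end{proof}

\section{Concluding remarks}\label{conclusions}

The blocking relations behind the strong core and the super core give a structured prediction even when these cores are empty. Their absorbing sets obey a rural hospitals theorem, the workers' guarantees form a lattice, and the absorbing sets reduce to the core whenever it is non-empty. In many-to-one markets, reaching the core depends on a firm being willing to replace a worker while it has a vacancy. The definition of a blocking pair does not see this distinction.

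Three questions remain open. The first is whether Theorem \ref{algorithm} extends to arbitrary quotas. The second is whether Theorem \ref{hard} holds with bounded quotas, or with ties on the firms' side only, as in Example \ref{trap}. The third is whether Theorem \ref{structure} holds when larger coalitions may recontract in a single step.

\end{document}
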